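# Deep Networks Provably Misclassify Data Near Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Buchanan, Gilboa and Wright showed that a deep and wide ReLU network, trained by gradient descent, classifies every point of two disjoint curves on the sphere. We ask how far from the curves this classification extends, and we determine the decision region as the depth $L$ grows. If the curves have lengths $\ell_+>\ell_-$, the trained network assigns the whole sphere to the longer class, except for a tube around the shorter curve. The radius of the tube is asymptotic to an explicit function on the curve times
$$L^{-\frac12(1-\ell_-/\ell_+)}.$$
The exponent does not depend on curvature, separation, ambient dimension or class frequencies. The result holds with width and sample size polynomial in $L$, and also for the minimum-norm interpolant of the neural tangent kernel. Subtracting the network's output at one reference point restores a margin independent of depth. For data of dimension greater than one, no such collapse occurs, outside an arbitrarily small fraction of the data. The proof identifies the trained network with the electrostatic potential of two wires of radius about $1/L$.

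## 1 Introduction

Manifold models describe real data only approximately. A guarantee that a classifier is correct on the class manifolds is therefore most useful when it extends to points near them. The training loss does not see those points, and their labels are decided by the architecture and the training algorithm.

The *two curve problem* [1, 2] is one of the few nonlinear settings where training a deep network is understood from start to finish. Wang et al. [1] prove that sufficient depth localizes the neural tangent kernel (NTK) [3], and that gradient descent then labels both curves correctly. Their analysis takes place entirely on the curves. We study the same networks on the rest of the sphere.

The kernel is localized at scale $1/L$, which suggests a margin of order $1/L$. The curves are a fixed distance apart, which suggests a margin of order one. We show that the margin lies between these, with an exponent that varies continuously with the *ratio of the two lengths*. If one curve is twice as long as the other, the margin of the shorter one is of order $L^{-1/4}$. This remains so when the shorter curve supplies 99% of the samples.

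### 1.1 Related Work

**The NTK at large depth.** The normalized ReLU NTK converges to a constant plus a spike on the diagonal [4, 5]. Radhakrishnan, Belkin and Uhler [6] deduce that, for a fixed training set, the infinitely deep classifier is the majority vote. Kang et al. [7] observe empirically that networks revert, far from the data, to the constant that minimizes the training loss. On densely sampled curves we find a different constant: the average of the labels with respect to arc length. Our kernel estimates are close to those of [1, Appendix F] and of Terjék and González-Sánchez [8], who approximate the NTK by inverse distances between hidden features.

**Adversarial examples off the data manifold.** Small adversarial perturbations are known to exist for random networks [9], lazily trained two-layer networks [10], and two-layer networks trained on low-dimensional data [11, 12]. These are upper bounds driven by a large ambient dimension. Hou [13] studies the loss of robustness caused by interpolating noise with the NTK. Our labels are noiseless and our dimension is fixed. We know of no earlier result giving the exact asymptotic margin of a trained deep network on general curves.

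**Thin conductors.** The logarithmic expansion of the potential of a thin wire is classical in electrostatics and slender-body theory [14, 15]. Removing a constant to repair a degenerate classifier is the idea behind Poisson learning on graphs [16]. From [1] we borrow inversion on a low-frequency subspace, and differentiation of the kernel along both arguments at once.

## 2 Problem Formulation

**Notation.** Let $\mathbb S=\mathbb S^{n_0-1}$, $n_0\ge3$, with angular distance $\angle$. We identify a function $K$ of the angle with the kernel $K(\angle(x,x'))$. Its integral operator is $\mathbf K$ for arc length and $\mathbf K_\mu$ for a measure $\mu$. The output of these operators can be evaluated anywhere on $\mathbb S$. Sobolev spaces are denoted $H^j$.

All limits are as $L\to\infty$ with the data distribution and $n_0$ fixed, and constants may depend on both. We write $O_P$ and $o_P$ for bounds in probability, and $O(L^{-\infty})$ for a quantity smaller than every power of $1/L$.

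### 2.1 The Margin Problem

Let $\mathcal M=\mathcal M_+\cup\mathcal M_-\subset\mathbb S$ consist of two disjoint, regular, simple closed $C^\infty$ curves, with no antipodal pair of points. The label is $y=\pm1$ on $\mathcal M_\pm$. Samples $x_1,\dots,x_N$ are drawn independently from a measure $\mu$ with smooth positive density $\rho$ on $\mathcal M$.

The network is that of [1]:
$$f_\theta(x)=W^{L+1}[W^L\cdots[W^1x]_+\cdots]_+ .$$
It has width $n$, hidden weights initialized independently from $\mathcal N(0,2/n)$, and output weights from $\mathcal N(0,1)$. We run $k$ steps of gradient descent on $\frac1{2N}\sum_i(f_\theta(x_i)-y(x_i))^2$ with step size $\tau$, taking the derivative of the ReLU at $0$ to be $0$. Put $\eta=n\tau$ and $T=\eta k$. We assume
$$n\ge L^{36},\qquad N\ge L^3,\qquad \eta\le 1/L,\qquad T\le L^{9/10}.\tag{2.1}$$
This covers the small-step schedule of [1, Theorem 3.2], where $n\gtrsim L^{99}$, $N\ge L^{10}$ and $T\sim L^{39/44}$.

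Let $\varphi(t)=\arccos\big((1-t/\pi)\cos t+\pi^{-1}\sin t\big)$, and let $t_j=\varphi^{[j]}(t)$ be its iterates. The infinite-width NTK, divided by $n$, is
$$K(t)=K_L(t)=\frac12\sum_{i=0}^{L-1}\cos t_i\prod_{j=i}^{L-1}\Big(1-\frac{t_j}\pi\Big).\tag{2.2}$$
We write $\mathcal H$ for its reproducing kernel Hilbert space on $\mathbb S$.

**Margin Problem.** *Determine the subset of $\mathbb S$ that the trained network assigns to each class.*

### 2.2 Key Geometric Quantities

**The vote by length.** Let $\ell_\pm$ be the lengths of the curves, with $\ell_+\ge\ell_-$. Set
$$m=\frac{\ell_+-\ell_-}{\ell_++\ell_-},\qquad q_0=y-m,\qquad \alpha=\frac m{1+m}=\frac12\Big(1-\frac{\ell_-}{\ell_+}\Big).$$

**Logarithmic proximity.** For $x\in\mathbb S$, let $r=r(x)$ be the distance to $\mathcal M$, and let $p=p(x)$ be any nearest point. Define
$$r_L=\frac{6\pi e^{-3/2}}L,\qquad \Lambda=\log\frac1{r_L},\qquad a(x)=\frac1\Lambda\log\frac1{r+r_L}.$$
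Thus $a=1$ on the curves, and $a\to0$ at any fixed point off them.

**The self-potential.** Define
$$G(t)=\frac12\lim_{j\to\infty}\Big(\frac1{\varphi^{[j]}(t)}-\frac1{\varphi^{[j]}(\pi/2)}\Big).$$
The limit exists and has a Coulomb singularity, $G(t)\sim1/(2t)$ as $t\to0$ (Lemma D.1). For $p\in\mathcal M$, the finite part of the potential of a function $q$ is
$$\mathbf Uq(p)=\lim_{\delta\to0}\Big[\int_{d_{\mathcal M}(p,x')>\delta}G(\angle(p,x'))\,q(x')\,dx'+q(p)\log 2\delta\Big].\tag{2.3}$$
Here $d_{\mathcal M}$ is the intrinsic distance, which is infinite between the two curves. Let $U=\mathbf Uq_0$, and let $\bar U$ be its arc-length average over $\mathcal M$. By Lemma B.1, $U$ is well defined and continuous.

## 3 Main Results

Our main technical result describes the trained function on the whole sphere.

**Theorem 3.1 (Profile).** *Let $f$ be either*

- *(a) the trained network, under (2.1) and with $T\ge1$; or*
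- *(b) the interpolant of minimum $\mathcal H$-norm of $N\ge L^3$ samples.*

*There is a deterministic function $F$, depending only on $\mathcal M_\pm$ and $L$, such that $\sup_{\mathbb S}|f-F|=o_P(1/\Lambda)$. It has the following expansions.*

*(i) Uniformly on $\mathbb S$,*
$$F(x)=m+a(x)\,q_0(p)+O(1/\Lambda).$$

*(ii) Along every sequence of points with $r\to0$ and $Lr\to\infty$,*
$$F(x)=m+a(x)\,q_0(p)+(1-a(x))\frac{U(p)-\bar U}\Lambda+o(1/\Lambda).$$

*(iii) Uniformly on compact subsets of $\mathbb S\setminus\mathcal M$,*
$$F=m+\frac{\mathbf Gq_0-\bar U}\Lambda+o(1/\Lambda).$$

On the curves, (i) gives $f=y+O_P(1/\log L)$, in agreement with [1]. Off the curves, the output moves toward $m$ linearly in the logarithm of the distance. Locating its zero solves the margin problem.

**Theorem 3.2 (Decision Region).** *Suppose $\ell_+>\ell_-$, and let $f$ be as in Theorem 3.1. For $p\in\mathcal M_-$ define*
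$$r_\star(p)=\Big(\frac{6\pi e^{-3/2}}L\Big)^{\alpha}\exp\Big(-(1-\alpha)^2\big(U(p)-\bar U\big)\Big).$$
*For every $\varepsilon\in(0,1)$, with probability tending to one, the following hold for all $x\in\mathbb S$:*

- *$f(x)<0$ if $p\in\mathcal M_-$ and $r\le(1-\varepsilon)r_\star(p)$;*
- *$f(x)>0$ if $p\in\mathcal M_-$ and $r\ge(1+\varepsilon)r_\star(p)$;*
- *$f(x)>0$ if $p\in\mathcal M_+$.*

Every normal direction at every point of the shorter curve is therefore adversarial. The shorter class receives a fraction of the sphere of order $L^{-\alpha(n_0-2)}$. Curvature, separation and near self-intersections, which set the depth required in [1], enter only through the prefactor. The density does not enter $r_\star$ at all, so rebalancing the classes does not help. Moving the threshold does.

**Corollary 3.3 (Recentering).** *Let $f$ be as in Theorem 3.1, and fix $x_0\in\mathbb S\setminus\mathcal M$. There is $r_0>0$, independent of $L$, such that with probability tending to one,*
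$$\operatorname{sign}\big(f(x)-f(x_0)\big)=\operatorname{sign}\big(f(x)-m\big)=y(p)\quad\text{whenever } r(x)\le r_0 .$$
*In particular, if $\ell_+=\ell_-$, then $f$ itself has margin at least $r_0$.*

The vote by class frequency does appear during training, but only for a time of order $1/\log L$.

**Proposition 3.4 (Early Stopping).** *Assume (2.1), and let $\rho$ be constant on each curve. Put $m_\mu=\int y\,d\mu$ and $\lambda=\mu(\mathcal M_+)\mu(\mathcal M_-)(\ell_+^{-1}+\ell_-^{-1})$. If $\frac{3\pi}4T\log L\to\sigma\in(0,\infty)$, then uniformly on $\mathbb S$,*
$$f_{\theta_k}(x)=e^{-\lambda\sigma}m_\mu+(1-e^{-\lambda\sigma})\big(m+a(x)q_0(p)\big)+o_P(1).$$

If $m>0$ and $m_\mu\ge0$, none of these stopping times prevents the collapse. Our last result shows that the collapse disappears above dimension one.

**Proposition 3.5 (Higher Dimension).** *Let $\mu$ be any probability measure on $\mathbb S$ with $\mu(B(x,t))\le Ct^d$ for all $x,t$, where $d>1$. Let $y$ be any measurable $\pm1$ labeling, and assume (2.1). For every $\varepsilon>0$ and every sufficiently large fixed $T$, there is $r_0>0$, independent of $L$, such that with probability tending to one,*
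$$\mu\{x:\ \operatorname{sign}f_{\theta_k}=y(x)\text{ on all of }B(x,r_0)\}\ge1-\varepsilon .$$

## 4 Proof Sketch

### 4.1 The Network as a Pair of Wires

The kernel $K$ is a constant of size $L/8$ plus a Coulomb kernel smoothed at scale $1/L$. Because the constant is so large, gradient descent can add any constant to its output at almost no cost. The learned function therefore has the form $c+\Lambda^{-1}\mathbf G_Lq$, where $G_L$ is the normalized Coulomb part and the charge $q$ has total integral zero.

At distance $r$ from a wire, $\mathbf G_Lq=q(p)\log\frac1{r+r_L}+O(1)$. Fitting the labels at $r=0$ forces $q\approx y-c$. Zero total charge then forces $c\approx m$. Near the shorter curve the output is about $m-(1+m)a$, which vanishes at $a=\alpha$.

### 4.2 From the Curves to the Sphere

An error of size $1/\Lambda$ changes the radius by a constant factor, so all approximations must be uniform and more accurate than this. We construct a charge, the *certificate* in the language of [1, 2], that is bounded in every Sobolev norm and fits the labels up to $O(L^{-\infty})$ (Appendix B). Applying this construction repeatedly shows that training converges faster than any power of $T\log L$. Sampling errors are measured in $\mathcal H$, whose norm controls values off the curves (Appendix C).

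## 5 Discussion

**A cost of depth.** In [1], depth helps because the local part of the kernel has mass of order $\log L$ along a curve, which dominates all interactions between distant points. The same logarithm makes the influence of a curve on distant points vanish. Above dimension one the Coulomb kernel is integrable. The centered operator then converges in norm, as the proof of Proposition 3.5 shows, and both effects disappear.

**Limitations.** Our results are asymptotic for a fixed geometry, and the expansion parameter is $1/\log L$. We make no claim about their numerical accuracy at practical depths, or outside the kernel regime. We assume smooth curves and a smooth density, whereas [1] needs five derivatives and a density bounded above and below. The exponents in (2.1) are not optimized. It would be interesting to describe the passage from the vote by count, at fixed $N$, to the vote by length, at $N\ge L^3$.

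## A Proofs of the Main Results

Throughout the appendices, $L$ is large and
$$\beta=K(\pi/2),\qquad G_L=\frac4{3\pi}(K-\beta),\qquad \mathbf J=\frac{\mathbf G_L}\Lambda,\qquad \gamma=\frac{3\pi\Lambda}4 .$$
Thus $\mathbf Kq=\gamma\mathbf Jq$ whenever $\int_{\mathcal M}q=0$. Lemma B.2, applied to $y$, gives
$$y=c+\mathbf Jq+e\ \text{ on }\mathcal M,\qquad \int_{\mathcal M}q=0.\tag{A.1}$$
Here $c$ is a bounded constant, $q$ is bounded in every $H^j$, and $e=O(L^{-\infty})$ in every $H^j$. We define $F=c+\mathbf Jq$ on $\mathbb S$.

**Proof of Theorem 3.1.** The bound on $f-F$ follows from Lemmas C.1–C.3 in case (a), and from Lemma C.4 in case (b). By Lemma B.1,
$$F(x)=c+a(x)q(p)+\Lambda^{-1}\mathbf B_Lq(x),\qquad \|\mathbf B_Lq\|_\infty\le C\|q\|_{H^1}.\tag{A.2}$$
On $\mathcal M$ this reads $y=c+q+\Lambda^{-1}\mathbf B_Lq+e$. Averaging by arc length gives $c=m+O(1/\Lambda)$, and hence $q=q_0+O(1/\Lambda)$ uniformly. This proves (i).

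Since $q$ is bounded in $H^2$, interpolation gives $q\to q_0$ in $H^1$. So $\mathbf B_L(q-q_0)\to0$ uniformly on $\mathbb S$. By Lemma B.1, $\mathbf B_Lq=U(p)+o(1)$, both uniformly on $\mathcal M$ and along the sequences in (ii). Averaging again gives
$$c=m-\frac{\bar U}\Lambda+o(1/\Lambda),\qquad q=q_0-\frac{U-\bar U}\Lambda+o(1/\Lambda).$$
Substituting into (A.2) proves (ii). Part (iii) follows from the expansion of $c$ and the locally uniform convergence $G_L\to G$. ∎

**Proof of Theorem 3.2.** If $p\in\mathcal M_+$, then (i) gives $F\ge m-O(1/\Lambda)$. If $p\in\mathcal M_-$, then $q_0(p)=-(1+m)$, and (i) gives
$$\Lambda F=(1+m)\log\frac{r+r_L}{r_L^\alpha}+O(1).$$
So for a large constant $C$, we have $\Lambda F\le-1$ when $r\le L^{-\alpha}/C$, and $\Lambda F\ge1$ when $r\ge CL^{-\alpha}$.

In the remaining shell, (ii) applies uniformly because $0<\alpha<1$, and $a\to\alpha$. Using $1-\alpha=1/(1+m)$, it becomes
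$$\Lambda F=(1+m)\log\frac r{r_\star(p)}+o(1).$$
The theorem follows since $\Lambda\sup|f-F|\to0$ in probability. ∎

**Proof of Corollary 3.3.** By (i), both $\Lambda(F(x)-m)$ and $\Lambda(F(x)-F(x_0))$ equal $q_0(p)\log\frac1{r+r_L}+O(1)$. Also $yq_0\ge1-m>0$. Choose $r_0$ so small that the logarithmic term exceeds the remainder by $1$ in absolute value, and use the bound on $f-F$. ∎

Propositions 3.4 and 3.5 are proved in Section C.3.

## B Potentials and Certificates

**Organization.** Lemma B.1 computes the potential of a given charge. Lemma B.2 finds a charge with a given potential. Both use only the kernel bounds of Appendix D.

**Lemma B.1.** *For $q\in H^1(\mathcal M)$, let $\mathbf B_Lq(x)=\mathbf G_Lq(x)-\Lambda a(x)q(p)$. Then*
$$\sup_{\mathbb S}|\mathbf B_Lq|\le C\|q\|_{H^1},\qquad \sup_{x\in\mathbb S}\int_{\mathcal M}|G_L(\angle(x,x'))|\,dx'\le C\Lambda .$$
*The limit (2.3) exists uniformly in $p$. For fixed $q$, we have $\mathbf B_Lq(x)-\mathbf Uq(p)\to0$ along every sequence of points with $r=0$, and along every sequence with $r\to0$ and $Lr\to\infty$.*

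**Proof.** Fix a small $\delta_0>0$. For $r\ge\delta_0$ both bounds follow from Lemma D.1, so assume $r\le\delta_0$. Let $X(s)$ parametrize the curve by arc length, with $X(0)=p$. Write $x=p\cos r+\nu\sin r$, where $\nu$ is a unit vector orthogonal to $p$ and $X'(0)$.

Put $\varrho=\sqrt{r^2+s^2}$. For $|s|\le\delta_0$, Taylor expansion gives $\langle x,X(s)\rangle=1-\varrho^2/2+O(\varrho^3)$. Hence $\angle(x,X(s))=\varrho+O(\varrho^2)$. The function $\widehat G_L$ of Lemma D.1 satisfies $0\le\widehat G_L(t)\le1/(2t)$ and $|\widehat G_L'(t)|\le C/t^2$. That lemma therefore gives
$$G_L(\angle(x,X(s)))=\widehat G_L(\varrho)+O(|s|^{-1/2}).\tag{B.1}$$
Also $|q(X(s))-q(p)|\le|s|^{1/2}\|q\|_{H^1}$. So for $\delta\le\delta_0$,
$$\mathbf G_Lq(x)=q(p)I_\delta+\int_{d_{\mathcal M}(p,x')>\delta}G_L(\angle(x,x'))q(x')\,dx'+O(\sqrt\delta\,\|q\|_{H^1}),\tag{B.2}$$
where $I_\delta=\int_{-\delta}^\delta\widehat G_L(\varrho)\,ds$. In the integral in (B.2), $\angle(x,x')\ge\frac12\angle(p,x')$, which is bounded below for fixed $\delta$.

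Let $b=3\pi/L$. By (D.1), $\widehat G_L(\varrho)$ differs from $\frac1{2(|s|+r+b)}$ by at most $\frac{C(r+b)}{(|s|+r+b)^2}$. Hence $I_{\delta_0}=\log\frac1{r+r_L}+O(1)$, which proves both bounds.

Now fix $\delta$. If $r=0$, integrating (D.1) gives
$$I_\delta=\log(\delta/b)+\tfrac32+o(1)=\log(2\delta/r_L)+o(1).$$
If $r\to0$ and $r/b\to\infty$, then
$$I_\delta=\operatorname{arsinh}(\delta/r)+O(b^3/r^3)=\log(2\delta/r)+o(1).$$
Let $U^\delta(p)$ be the bracket in (2.3), a continuous function of $p$. In both cases, (B.2) and $G_L\to G$ give
$$\limsup_{L\to\infty}|\mathbf B_Lq(x)-U^\delta(p)|\le C\sqrt\delta\,\|q\|_{H^1}.$$
Since $\mathbf B_Lq$ does not depend on $\delta$, the functions $U^\delta$ are uniformly Cauchy. Let $\delta\to0$. ∎

**Lemma B.2.** *Let $\partial$ denote differentiation in arc length. The operator $\mathbf J$ and each of its iterated commutators with $\partial$ are bounded on $L^2(\mathcal M)$, uniformly in $L$. Every smooth $\phi$ on $\mathcal M$ can be written as $\phi=c+\mathbf Jq+e$, with $c$ constant, $\int q=0$, and, for all $i,j\ge0$,*
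$$|c|+\|q\|_{H^j}\le C_j\|\phi\|_{H^j},\qquad \|e\|_{H^j}\le C_{i,j}L^{-i/2}\|\phi\|_{H^{i+j}}.$$

**Proof.** Lemma B.1 and Schur's test bound $\mathbf J$.

*Commutators.* Let $D=\partial_s+\partial_{s'}$ and $u=\langle X(s),X(s')\rangle$. Near the diagonal, $u=1-(s-s')^2/2+(s-s')^3R(s,s')$ with $R$ smooth. So $D^ju=O(|s-s'|^3)$ for $j\ge1$. The chain rule and Lemma D.2(i) give
$$|D^jG_L|\le C_j\sum_{i=1}^j|s-s'|^{-2i-1}|s-s'|^{3i}\le C_j .$$
Elsewhere on $\mathcal M\times\mathcal M$, $|u|$ is bounded away from $1$, and the same bound holds. Shifting the variable of integration together with $s$ shows that the $j$-th commutator $\mathbf J^{(j)}$ has kernel $\Lambda^{-1}D^jG_L$. It is therefore bounded, and
$$\partial^j\mathbf Jq=\mathbf J\partial^jq+\sum_{i=1}^j\binom ji\mathbf J^{(i)}\partial^{j-i}q.\tag{B.3}$$
In particular, $\mathbf J$ is uniformly bounded on each $H^j$.

*Low frequencies.* By (B.1) and Schur's test, $\mathbf G_L$ differs by a uniformly bounded operator from convolution, on each curve, with $\widehat G_L(|s|)\mathbb 1_{|s|\le\delta_0}$. The eigenvalue of this convolution on $e^{\mathrm i\xi s}$ is at least
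$$\Lambda-C-\int_0^{\delta_0}\frac{1-\cos\xi s}s\,ds\ \ge\ \Lambda-\log(1+|\xi|)-C'.$$
Let $\mathbf P$ be the orthogonal projection onto functions with frequencies $|\xi|\le\sqrt L$ and total integral zero. It commutes with $\partial$, and $\mathbf P\mathbf J\mathbf P\succeq\frac13\mathbf P$.

*The solution.* Let $q$ be the solution of $\mathbf P\mathbf Jq=\mathbf P\phi$ in the range of $\mathbf P$. Applying $\mathbf P$ to (B.3) and inducting on $j$ gives $\|q\|_{H^j}\le C_j\|\phi\|_{H^j}$. The residual $\phi-\mathbf Jq$ obeys the same bounds and lies in the kernel of $\mathbf P$. It is thus a constant $c$ plus a function $e$ with frequencies above $\sqrt L$. The remaining estimates follow. ∎

## C Training Dynamics

**Organization.** We pass from the network to kernel gradient descent, then to a population iteration, and then to $F$. The first two steps hold for any measure $\mu$ on $\mathbb S$ and any $\pm1$ labels.

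Give $\mathbb R^N$ the root-mean-square norm. Let $\mathbf S\phi=(\phi(x_i))_i$ and $\mathbf S^*v=\frac1N\sum_iv_iK(\cdot,x_i)$, and put $\mathbf Q=I-\eta\mathbf S^*\mathbf S$. Since $K(0)=L/2$, on $\mathcal H$ we have $\|\phi\|_\infty\le\sqrt L\,\|\phi\|_{\mathcal H}$ and $0\preceq\mathbf Q\preceq I$. The spectral theorem gives, for $j\le k$,
$$\|\mathbf Q^j\mathbf S^*\|\le(\eta(j+1))^{-1/2},\qquad \Big\|\eta\sum_{i<j}\mathbf Q^i\mathbf S^*\Big\|\le\sqrt T.\tag{C.1}$$
For deterministic $z\in L^2_\mu$, independence of the samples gives
$$\mathbb E\|\mathbf S^*\mathbf Sz-\mathbf K_\mu z\|_{\mathcal H}^2\le\frac LN\|z\|^2_{L^2_\mu}.\tag{C.2}$$

### C.1 Finite Width and Finite Samples

Fix $x_0\in\mathbb S$. Let $h_0$ be the constant function $f_{\theta_0}(x_0)$, and let $h_{j+1}=h_j+\eta\mathbf S^*\mathbf S(y-h_j)$.

**Lemma C.1.** *Under (2.1), $\|f_{\theta_k}-h_k\|_\infty=O_P(L^{-0.04})$.*

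**Proof.** Put $\omega=L^2/\sqrt n$. Apply Lemma E.2, with radius $4\omega$, to a $1/n$-net of $\mathbb S$ of size at most $(3n)^{n_0}$.

Any $x\in\mathbb S$ equals $R\bar x$ for a net point $\bar x$ and a rotation $R$ with $\|R-I\|_F\le2/n$. Evaluating the network at $x$ is the same as evaluating it at $\bar x$ with $W^1$ replaced by $W^1R$. This replacement is a linear isometry of parameter space. It moves $\theta_0$ by at most $4/n$ when the initial $W^1$ has operator norm at most $2$, which holds with probability tending to one.

So, with probability tending to one, for all $x\in\mathbb S$ and all $\theta,\theta'$ within $2\omega$ of $\theta_0$,
$$|f_{\theta'}(x)-f_\theta(x)-\langle\nabla f_\theta(x),\theta'-\theta\rangle|\le\epsilon\sqrt n\,\|\theta'-\theta\|,\tag{C.3}$$
where $\epsilon\sqrt L=CL^{11/3}n^{-1/6}\sqrt{\log n}=o(L^{-2})$.

Let $\|\theta-\theta_0\|\le\omega$. Apply (C.3) to the pairs $(\theta,\theta+v)$, $(\theta_0,\theta+v)$ and $(\theta_0,\theta)$, for arbitrary $v$ of norm $\omega$. This gives $\|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)\|\le4\epsilon\sqrt n$. By Theorem E.1,
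$$n^{-1}\langle\nabla f_\theta(x),\nabla f_\theta(x')\rangle=K(x,x')+o(L^{-2})$$
uniformly in $x$, $x'$ and such $\theta$.

Write $\zeta_j=\mathbf S(y-f_{\theta_j})$. While the iterates stay within $\omega$ of $\theta_0$, each step has length at most $\tau\sqrt{nL}\,\|\zeta_j\|$, and
$$f_{\theta_{j+1}}=f_{\theta_j}+\eta\mathbf S^*\zeta_j+\eta d_j,\qquad \|d_j\|_\infty\le L^{-2}\|\zeta_j\|.$$
Hence $\|\zeta_j\|\le(1+\eta L^{-2})^j\|\zeta_0\|\le2\|\zeta_0\|$, and $\|\zeta_0\|=O_P(1)$ by Lemma E.3. The total displacement is at most $2\|\zeta_0\|T\sqrt{L/n}=o_P(\omega)$. By induction, all $k$ iterates stay in the ball, with probability tending to one.

For any bounded function $\phi$, we have $\mathbf Q^j\phi=\phi-\eta\sum_{i<j}\mathbf Q^i\mathbf S^*\mathbf S\phi$. By (C.1), $\|\mathbf Q^j\phi\|_\infty\le(1+\sqrt{LT})\|\phi\|_\infty$. Subtracting the recursion for $h_j$ and using Lemma E.3, we obtain
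$$\|f_{\theta_k}-h_k\|_\infty\le(1+\sqrt{LT})\big(\|f_{\theta_0}-h_0\|_\infty+2TL^{-2}\|\zeta_0\|\big)=O_P(L^{0.95-0.99}).\qquad∎$$

Next define a population iteration on $\mathbb S$ whose $\mu$-mean is held fixed:
$$\Phi_0=\int y\,d\mu,\qquad \Phi_{j+1}=\Phi_j+\eta\mathbf K_\mu z_j-\kappa_j,$$
where $z_j=y-\Phi_j$ and $\kappa_j=\eta\int\mathbf K_\mu z_j\,d\mu$. Let $\Pi$ be the projection onto mean-zero functions in $L^2_\mu$, and put $\mathbf R=I-\eta\Pi\mathbf K_\mu\Pi$. Then $0\preceq\mathbf R\preceq I$, $z_j=\mathbf R^j\Pi y$, and $\|z_j\|_{L^2_\mu}\le1$.

**Lemma C.2.** *Assume (2.1) and $T\ge\Lambda^{-2}$. Suppose that $\sup_x\int|G_L(\angle(x,x'))|\,d\mu(x')=O(\Lambda)$ and that $Z=\eta\sum_{j<k}\|z_j\|_{L^2_\mu}=O(1)$. Then $\|h_k-\Phi_k\|_\infty=O_P(L^{-1/3})$.*

**Proof.** The kernel $K-\beta$ is positive semidefinite by Lemma D.2. So $1\in\mathcal H$ and $\|1\|_{\mathcal H}^2\le1/\beta$. Expanding the square and using $\beta\sim L/8$,
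$$\mathbb E\|1-\beta^{-1}\mathbf S^*\mathbf S1\|^2_{\mathcal H}\le\frac1{\beta^2N^2}\sum_{i,i'}\mathbb E\big[K(x_i,x_{i'})-\beta\big]=O(\Lambda/L^2).\tag{C.4}$$
With (C.1), this gives, simultaneously for all $j\le k$,
$$\|\mathbf Q^j1\|_{\mathcal H}\le O_P(\sqrt\Lambda/L)\big(1+(\eta(j+1))^{-1/2}\big).$$
Subtracting the two recursions gives
$$h_k-\Phi_k=(h_0-\Phi_0)\mathbf Q^k1+\sum_{j<k}\kappa_j\mathbf Q^{k-1-j}1+\eta\sum_{j<k}\mathbf Q^{k-1-j}(\mathbf S^*\mathbf Sz_j-\mathbf K_\mu z_j).$$
Since $z_j$ has mean zero, $|\kappa_j|\le C\eta\Lambda\|z_j\|_{L^2_\mu}$. Splitting the sum at $\eta(k-j)=1$ shows that
$$\eta\sum_{j<k}\|z_j\|_{L^2_\mu}\big(1+(\eta(k-j))^{-1/2}\big)\le2Z+2.$$
So the first two terms have $\mathcal H$-norm $O_P(\Lambda^{3/2}/L)$. The third has norm $O_P(\sqrt{L/N})$ by (C.2). Multiplying by $\sqrt L$ bounds the supremum. ∎

### C.2 Convergence on Curves

On curves, $\mathbf R=I-\gamma\eta\mathbf A$, where $\mathbf A=\Pi\mathbf J\rho\Pi$ is positive semidefinite and uniformly bounded on $L^2_\mu$. Each factor of $\mathbf A$ has a uniformly bounded commutator with $\partial$. For $\mathbf J$ this is Lemma B.2, and for $\Pi$ it follows by integration by parts. Telescoping $[\partial,\mathbf R^j]$ gives
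$$\|\mathbf R^jg\|_{H^1}\le C(1+\gamma\eta j)\|g\|_{H^1}.\tag{C.5}$$

**Lemma C.3.** *For curves, under (2.1) and with $T\ge1$, the hypotheses of Lemma C.2 hold and $\|\Phi_k-F\|_\infty=O(\Lambda^{-2})$.*

**Proof.** Call a family $g=g_L$ *tame* if it has $\mu$-mean zero and is bounded in every $H^j$. Apply Lemma B.2 to a tame $g$, and then apply $\Pi$. This gives $g=\mathbf Ag_1+O(L^{-\infty})$ in $L^2$, where $g_1$, the resulting charge divided by $\rho$, is again tame. Repeating gives $g=\mathbf A^ig_i+O(L^{-\infty})$ for each fixed $i$.

The spectral theorem gives $\|\mathbf R^j\mathbf A^i\|\le C_i(1+\gamma\eta j)^{-i}$, and $\gamma\eta j\le L$ for $j\le k$. So $\|\mathbf R^jg\|_{L^2}\le C_i(1+\gamma\eta j)^{-i}$ for all $i$. Combining this with (C.5) and the inequality $\|\phi\|_\infty^2\le C\|\phi\|_{L^2}\|\phi\|_{H^1}$,
$$\|\mathbf R^jg\|_\infty\le C_i(1+\gamma\eta j)^{-i}\qquad(j\le k,\ i\ge0).\tag{C.6}$$
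Taking $g=\Pi y$ shows $Z=O(1)$. The kernel hypothesis of Lemma C.2 follows from Lemma B.1.

Now take $g=q/\rho$, with $q$ from (A.1). Then $\Pi y=\mathbf Ag+O(L^{-\infty})$, so
$$\gamma\eta\sum_{j<k}z_j=g-\mathbf R^kg+O(L^{-\infty})\quad\text{in }L^2 .$$
Since $|G_L|\le CL$, it follows that, uniformly on $\mathbb S$,
$$\Phi_k-F=\text{constant}-\mathbf J[\rho\,\mathbf R^kg]+O(L^{-\infty}).$$
The left side has $\mu$-mean $O(L^{-\infty})$, which bounds the constant by the other terms. By Lemma B.1, $\mathbf J$ is uniformly bounded from $L^\infty(\mathcal M)$ to $L^\infty(\mathbb S)$. Apply (C.6) with $i=2$. ∎

**Lemma C.4.** *For $N\ge L^3$, the minimum-norm interpolant $f$ satisfies $\|f-F\|_\infty=O_P(L^{-1/3})$.*

**Proof.** Extend the residual $e$ of (A.1) to a function $E$ on $\mathbb R^{n_0}$, using the nearest-point projection and a fixed smooth cutoff. By Lemma D.2(iii), $\|E\|_{\mathcal H}=O(L^{-\infty})$. Since $F+E=y$ on $\mathcal M$, the interpolant is the orthogonal projection of $F+E$ onto the range of $\mathbf S^*$.

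We have $F=c+\gamma^{-1}\mathbf K_\mu[q/\rho]$. By (C.4) and (C.2), its distance from that range is $O_P(\sqrt\Lambda/L)$. So $\|f-F\|_{\mathcal H}=O_P(\sqrt\Lambda/L)$, and we multiply by $\sqrt L$. ∎

### C.3 Early Stopping and Higher Dimension

In both propositions $Z\le T=O(1)$. By Lemmas C.1 and C.2 it suffices to study $\Phi_k$. The kernel hypothesis of Lemma C.2 comes from Lemma B.1 in the first case and is checked below in the second.

**Proof of Proposition 3.4.** Direct calculation gives $\rho z_0=\lambda q_0$ and $\Pi q_0=z_0$. By Lemma B.1, $\mathbf Az_0=\lambda z_0+O(1/\Lambda)$. Since $\gamma T$ is bounded, $z_j=(1-\gamma\eta\lambda)^jz_0+O(1/\Lambda)$ in $L^2$ for $j\le k$.

The charge $\rho\gamma\eta\sum_{j<k}z_j$ therefore converges in $L^2$ to $(1-e^{-\lambda\sigma})q_0$. It is bounded in $H^1$ by (C.5), so the convergence is uniform. Lemma B.1 now gives
$$\Phi_k=c_k+(1-e^{-\lambda\sigma})\,a\,q_0(p)+o(1)$$
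for a constant $c_k$. Taking $\mu$-means gives $c_k=m_\mu-(1-e^{-\lambda\sigma})(m_\mu-m)+o(1)$. ∎

**Proof of Proposition 3.5.** Lemma D.1 gives $|G_L(t)|\le C/t$. The growth condition gives
$$\int_{B(x,\delta)}\frac{d\mu(x')}{\angle(x,x')}\le C\delta^{d-1}.$$
So the continuous maps $x\mapsto G_L(\angle(x,\cdot))\in L^1_\mu$ converge uniformly on $\mathbb S$. In particular they are uniformly bounded and equicontinuous.

It follows that $\Pi\mathbf K_\mu\Pi$ is uniformly bounded on $L^\infty_\mu$, and converges in operator norm on $L^2_\mu$ to $\mathbf A_\infty=\frac{3\pi}4\Pi\mathbf G_\mu\Pi$. For fixed $T$, the $z_j$ are then uniformly bounded, the $\Phi_k$ are equicontinuous, and $z_k\to e^{-T\mathbf A_\infty}z_0$ in $L^2_\mu$.

Write $G=\sum_{i\ge1}b_iu^i$ as in Lemma D.2. For mean-zero $z$,
$$\langle z,\mathbf G_\mu z\rangle=\sum_{i\ge1}b_i\Big\|\int x^{\otimes i}z\,d\mu\Big\|^2.$$
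The interchange of sum and integral is justified by Schur's test for the kernel $\sum b_i|u|^i\le C(1-|u|)^{-1/2}$. Every $b_i$ is positive, so the form vanishes only if all moments of $z\,d\mu$ vanish, that is, if $z=0$. Hence $e^{-T\mathbf A_\infty}z_0\to0$ as $T\to\infty$.

Fix any $T$ for which this function has squared norm below $\varepsilon/4$. For large $L$, Chebyshev's inequality gives $y\Phi_k\ge1/2$ outside a set of measure $\varepsilon$. Choose $r_0$ so that all the $\Phi_k$ vary by at most $1/4$ on balls of radius $r_0$. ∎

## D Bounds for the Kernel

**Lemma D.1.** *We have $\beta\sim L/8$. The limit defining $G$ exists and satisfies $G\circ\varphi=G+\frac1{6\pi}$, and $G_L\to G$ locally uniformly on $(0,\pi]$. Uniformly in $L$ and $t\in(0,\pi]$,*
$$G_L(t)=\widehat G_L(t)+O\big(\log(3\pi/t)\big),$$
*where, with $b=3\pi/L$,*
$$\widehat G_L(t)=\frac1{2t}\Big(1-\frac{b^3}{(t+b)^3}\Big)=\frac1{2(t+b)}+\frac b{2(t+b)^2}+\frac{b^2}{2(t+b)^3}.\tag{D.1}$$

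**Proof.** From $\cos\varphi(t)=\cos t+t^3/(3\pi)+O(t^5)$ we get $\varphi(t)^2=t^2(1-2t/(3\pi)+O(t^3))$. In terms of $w_j=3\pi/t_j\ge3$, this says
$$w_{j+1}=w_j+1+\frac3{2w_j}+O(w_j^{-2}).\tag{D.2}$$
Since $0<\varphi(t)<t$ on $(0,\pi]$, the increments of $w_j$ lie between two positive constants. So $w_j\asymp w_0+j$, and $\sum_{i\ge j}w_i^{-2}=O(1/w_j)$.

By (D.2), the sequence $w_j-j-\frac32\log w_j$ has increments $O(w_j^{-2})$. Hence
$$w_L=w_0+L+\tfrac32\log(w_L/w_0)+O(1),\tag{D.3}$$
and $w_L(t)-w_L(\pi/2)$ converges locally uniformly. Its limit is $6\pi G(t)$. The equation for $G\circ\varphi$ follows from $w_{L+1}-w_L\to1$.

By (2.2), $2K_{j+1}=(1-3/w_j)(2K_j+\cos t_j)$, with $K_0=0$. Put $E_j=8K_j-w_j+\frac92$. Substituting (D.2) gives
$$E_{j+1}=(1-3/w_j)E_j+O(w_j^{-2}).$$
Also $(1-3/w_j)(w_{j+1}/w_j)^3=1+O(w_j^{-2})$, so
$$\xi_j:=\prod_{i=j}^{L-1}(1-3/w_i)=(w_j/w_L)^3\big(1+O(1/w_j)\big).$$
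Solving the recursion for $E_j$ yields
$$8K_L=w_L-\tfrac92-\xi_0\big(w_0-\tfrac92\big)+O(1/w_L).\tag{D.4}$$
This gives $\beta\sim L/8$ and $G_L\to G$.

For the uniform estimate, note that $w_L(t)/(w_0\,w_L(\pi/2))\asymp1/w_0+1/L$. So (D.3) gives $w_L(t)-w_L(\pi/2)=w_0+O(\log w_0)$. Moreover,
$$\xi_0w_0=\frac{w_0^4}{w_L^3}+O(1)=\frac{w_0^4}{(w_0+L)^3}+O(1),$$
because by (D.3) the two fractions differ by at most $C(w_0/w_L)^4(1+\log(w_L/w_0))$. Substitute these into (D.4), subtract the value at $\pi/2$, and divide by $6\pi$. ∎

**Lemma D.2.** *Regard the kernels as functions of $u=\cos t$.*

*(i) $G_L$ is a power series with nonnegative coefficients, and $|\partial_u^iG_L|\le C_i(1-|u|)^{-i-1/2}$ for $|u|<1$.*

*(ii) $G=\sum_{i\ge1}b_iu^i$ for $|u|<1$, with every $b_i>0$.*

*(iii) For $E\in C_c^\infty(\mathbb R^{n_0})$, we have $\|E|_{\mathbb S}\|_{\mathcal H}\le CL^{3/2}\|E\|_{H^{1+n_0/2}}$.*

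**Proof.** (i) The function $1-t/\pi=\frac12+\frac1\pi\arcsin u$ has nonnegative coefficients summing to one. So does its antiderivative $\cos\varphi=\frac1\pi+\frac u2+\cdots$. By (2.2), $K$ has nonnegative coefficients, and its constant coefficient is $\beta$. For complex $|u|<1$, Lemma D.1 gives $|G_L(u)|\le G_L(|u|)\le C(1-|u|)^{-1/2}$. Now apply Cauchy's estimates.

(ii) By Vitali's theorem, $G$ is a power series with coefficients $b_i\ge0$ and no constant term. It is unbounded, so infinitely many $b_i$ are positive. Comparing coefficients in $G\circ\varphi=G+\frac1{6\pi}$ gives $b_j\ge\binom ij\pi^{j-i}2^{-j}b_i$ for $1\le j\le i$.

(iii) Consider the summand $i=0$ of (2.2), which is $\frac u2\prod_j(1-t_j/\pi)$. The factor $j=0$ has a positive constant term and coefficients of order $l^{-3/2}$ in odd degrees $l$. The factor $j=1$ has positive constant and linear coefficients. By (D.2), the constant terms of the remaining factors have product of order $L^{-3}$. Together with $\beta\sim L/8$, this shows that the coefficient of $u^l$ in $K$ is at least $cL^{-3}(1+l)^{-3/2}$ for every $l\ge0$.

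Now consider the kernel
$$K_*(x,x')=\int_1^\infty s^{-2}e^{-s\|x-x'\|^2/2}\,ds.$$
On the sphere its coefficients are $\frac1{l!}\int_1^\infty s^{l-2}e^{-s}ds\le C(1+l)^{-2}$. So $K-c'L^{-3}K_*$ is positive semidefinite for some $c'>0$. On $\mathbb R^{n_0}$, the Fourier transform of $K_*$ is at least $c(1+|\xi|^2)^{-1-n_0/2}$. Its Hilbert norm is therefore at most a constant times the $H^{1+n_0/2}$ norm, and restriction to $\mathbb S$ does not increase it. ∎

## E Auxiliary Results

The first two results are quoted from the literature.

**Theorem E.1** ([2, Theorem 2], with the whole sphere as the manifold). *There is $C=C(n_0)$ such that, if $n\ge CL\log^4(CL)$, then with probability at least $1-n^{-10}$,*
$$\sup_{x,x'\in\mathbb S}\big|\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle-nK(x,x')\big|\le C\sqrt{nL^3}\,\log^2(Cn).$$

**Lemma E.2** ([17, Lemma 4.1], which builds on [18]). *Let $\mathcal X\subset\mathbb S$ be finite, and let $\omega\le cL^{-6}(\log n)^{-3/2}$. With probability at least $1-C|\mathcal X|L^2\exp(-cn\omega^{2/3}L)$, for all $x\in\mathcal X$ and all $\theta,\theta'$ within Euclidean distance $\omega$ of $\theta_0$,*
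$$|f_{\theta'}(x)-f_\theta(x)-\langle\nabla f_\theta(x),\theta'-\theta\rangle|\le C\omega^{1/3}L^{5/2}\sqrt{n\log n}\,\|\theta'-\theta\|.$$

The statement in [17] has $L^2$ times a sum of layerwise spectral norms, which we have bounded by $L^{5/2}\|\theta'-\theta\|$. Its output weights are ours divided by $\sqrt n$, so its neighborhood of $\theta_0$ contains ours.

The last lemma says that the initial network is nearly constant. A version on the data manifold appears in [2]. We prove the version on the sphere that we need.

**Lemma E.3.** *If $n\ge L^{36}$ and $x_0\in\mathbb S$ is fixed, then $f_{\theta_0}(x_0)=O_P(1)$ and $\sup_{\mathbb S}|f_{\theta_0}-f_{\theta_0}(x_0)|=O_P(L^{-0.99})$.*

**Proof.** The first claim holds because $\mathbb Ef_{\theta_0}(x_0)^2=1$. Fix $x,x'$, and let $D_j$ be the distance between their feature vectors at layer $j$.

Conditionally on layer $j$, the ratio $D_{j+1}^2/D_j^2$ is an average of $n$ independent variables, each dominated by $2\chi_1^2$. Each has mean at most one, by Gaussian symmetry and the inequality $(v_+-v'_+)^2+(v_--v'_-)^2\le(v-v')^2$. By the Marcinkiewicz–Zygmund inequality, the ratio has conditional $L^\nu$ norm at most $1+C_\nu/\sqrt n$. So $\|D_L\|_{L^\nu}\le C_\nu\|x-x'\|$ for every fixed $\nu$.

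Next apply Bernstein's inequality at each layer. Outside an event of probability $CLe^{-cn^{1/3}}$, each layer multiplies both squared feature norms by $1+O(n^{-1/3})$. It also sends the cosine $u$ of the angle between the features to $\cos\varphi(\arccos u)+O(n^{-1/3})$. This map is $1$-Lipschitz, so
$$D_L^2\le\varphi^{[L]}(\angle(x,x'))^2+O(Ln^{-1/3})=O(L^{-2}).$$
Using Cauchy–Schwarz on the exceptional event, we conclude that
$$\|D_L\|_{L^\nu}\le C_\nu\min\{\|x-x'\|,1/L\}\le C_\nu L^{-0.99}\|x-x'\|^{0.01}.$$
Given the hidden layers, $f_{\theta_0}(x)-f_{\theta_0}(x')$ is centered Gaussian with variance $D_L^2$, so it obeys the same moment bounds. Kolmogorov's continuity criterion, with $\nu>100n_0$, completes the proof. ∎
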